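# Upper and Lower Bounds on the Number of Price Changes in the Relaxation Method for Linear Programs with Side Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We modify the relaxation method of Tseng and Bertsekas so that it solves every feasible linear program with bounded variables and side constraints exactly. No nondegeneracy is assumed, and the lever row and the moment of descent remain free.

With $m$ variables, every execution changes the prices $O(m^3\log(2m\Delta))$ times if the constraint matrix is integer with subdeterminants at most $\Delta$. For network flow problems with $1\le n'\le m$ arbitrary real side constraints, the number is $O(m^5(em/n')^{2n'})$. The second bound is optimal up to the constant in the exponent and a polynomial factor: on a family of examples, every descent method that follows elementary directions and stops at breakpoints needs $(m/n')^{n'/4-1}$ steps. The upper bounds count price changes, not tableau pivots or primal steps.

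## 1. Introduction

Let $E$ and $D$ be real matrices of sizes $n\times m$ and $n'\times m$, and let $l\le c$ be finite bounds. We study the problem

$$\text{Minimize } a^Tx\quad\text{subject to}\quad Ex=0,\quad Dx=b,\quad l\le x\le c. \tag{P}$$

The equations $Dx=b$ are the *side constraints*. We write $A$ for the matrix formed by the rows of $E$ and $D$, and we put $H=\{x\mid l\le x\le c,\ Dx=b\}$. Our only standing assumption is the following.

**Assumption A:** (P) has a feasible solution.

The relaxation method of Tseng and Bertsekas [15] attaches prices to the rows of $E$ and leaves the side constraints in a subproblem over $H$. Its analysis also uses their Assumption B, that $D$ has full row rank and the extreme points of $H$ are nondegenerate. Finite convergence is proved for two variants.

- The out-of-kilter variant ([15], Proposition 4) is exact. It forbids a descent until the lever row is compatible, stops every descent at the first breakpoint, and retains the lever after a descent.
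- The $\varepsilon$-complementary slackness variant ([15], Proposition 5) is free of these restrictions but is approximate. Its proof bounds the number of descents by a multiple of $1/\varepsilon$ that depends on all the data.

Here we give a variant that is exact, keeps the freedom of the second variant, and does not need Assumption B. It adds at most $2m$ rounding steps each time the duality gap is halved. Our main result, Proposition 3, bounds the number of price changes in every execution independently of $a$, $b$, $l$ and $c$. For network problems the bound is also independent of the entries of $D$, and it is polynomial for fixed $n'$ (Proposition 4). Proposition 5 shows that no choice of elementary directions and breakpoint stepsizes can avoid an exponent proportional to $n'$.

Several ingredients are known. Our tolerance is the one in Rockafellar's fortified descent method [12], [13], which specializes the $\varepsilon$-subgradient method of Bertsekas and Mitter [3]. Geometric improvement followed by rounding to a vertex is a standard route to weakly polynomial bounds; see [8]. Lemma 2 is a form of a lemma of Goemans that Radzik [11] used for Newton's method.

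The closest quantitative results concern circuit augmentation. The algorithms of Dadush, Koh, Natura and Végh [6] and of Dadush, Kober and Koh [5] prescribe their directions, and their bounds involve, respectively, the circuit imbalance of the whole matrix and the straight line complexity of the problem. Natura [9] proved that polyhedra have monotone circuit walks of strongly polynomial length. These results do not treat a method that reoptimizes the side multipliers while the prices move. Proposition 5 shows that the analogue of Natura's theorem is false for such a method.

Our claims concern the relaxation method rather than the complexity of (P). Parametric search solves network problems with fixed $n'$ in strongly polynomial time [10], and strongly polynomial algorithms of a quite different kind have recently been given for all linear programs; see [7].

In §2 we set up the dual problem and the tolerance. In §3 we show that every accepted direction gives a definite improvement, and in §4 we state the method. In §5 we prove finite convergence and the upper bounds. In §6 we treat network problems and state the lower bound, and §7 concludes.

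## 2. Dual Problem and Weighted Complementary Slackness

For a price vector $p\in\mathbb R^n$ and multipliers $\phi\in\mathbb R^{n'}$, let $t=E^Tp+D^T\phi$ and define

$$G(p,\phi)=\max_{l\le x\le c}\,(t-a)^Tx-b^T\phi,\qquad q(p)=\min_\phi G(p,\phi). \tag{1}$$

The dual problem is to minimize $q$ over $\mathbb R^n$. By Assumption A and linear programming duality, $q$ is finite, convex and piecewise linear. It attains its minimum $q^*$, and $-q^*$ is the optimal cost of (P).

We call $t$ a *tension vector* at $p$ if $\phi$ attains the minimum in (1). There may be more than one. Column $j$ is *balanced* if $t_j=a_j$. The *deficit* of $x$ is $d=Ex$.

For $l\le x\le c$, define the *loss* of column $j$ by

$$\gamma_j(t,x)=(a_j-t_j)^+(x_j-l_j)+(t_j-a_j)^+(c_j-x_j).$$

The losses are nonnegative, and

$$G(p,\phi)=(t-a)^Tx-b^T\phi+\sum_j\gamma_j(t,x). \tag{2}$$

A vector $x\in H$ satisfies *complementary slackness* (CS) with $t$ if all its losses vanish. By duality for the subproblem over $H$, such an $x$ exists if and only if $t$ is a tension vector at $p$. In that case (2) gives

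$$q(p)=p^TEx-a^Tx. \tag{3}$$

If $t$ is a tension vector at $p$ and $x$ is any feasible solution of (P), then (2) gives

$$a^Tx+q(p)=\sum_j\gamma_j(t,x). \tag{4}$$

Let $\varepsilon>0$. We say that $x\in H$ satisfies *weighted $\varepsilon$-CS* with $t$ if

$$\gamma_j(t,x)\le\varepsilon\qquad\text{for all } j. \tag{5}$$

In [15] the tolerance is placed on $|a_j-t_j|$. In (5) it is placed on the product of this number with the distance of $x_j$ from the appropriate bound. Condition (5) confines $x_j$ to an interval $[l_j^\varepsilon,c_j^\varepsilon]$, namely

$$[l_j^\varepsilon,c_j^\varepsilon]=\begin{cases}[\,l_j,\ \min\{c_j,\ l_j+\varepsilon/(a_j-t_j)\}\,]&\text{if } t_j<a_j,\\ [\,l_j,\ c_j\,]&\text{if } t_j=a_j,\\ [\,\max\{l_j,\ c_j-\varepsilon/(t_j-a_j)\},\ c_j\,]&\text{if } t_j>a_j.\end{cases}$$

## 3. Descent Directions and the Painted Index Algorithm

Directions are taken from the subspace

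$$C^\perp=\{(u,\pi,v)\mid v=E^Tu+D^T\pi\}.$$

An *elementary vector* of a subspace is a nonzero vector of minimal support. For $(u,\pi,v)\in C^\perp$ put

$$C^\varepsilon(u,\pi)=\sum_{v_j>0}v_jl_j^\varepsilon+\sum_{v_j<0}v_jc_j^\varepsilon-b^T\pi .$$

**Lemma 1** Let $t$ be a tension vector at $p$. If $C^\varepsilon(u,\pi)>0$, then

$$\min_{\alpha\ge0}q(p-\alpha u)<q(p)-\varepsilon .$$

**Proof:** Let $\phi$ be the multiplier vector that defines $t$. Linear programming duality gives

$$\min_{\alpha\ge0}G(p-\alpha u,\phi-\alpha\pi)=\max\{(t-a)^Tx-b^T\phi\mid l\le x\le c,\ v^Tx\le b^T\pi\}.$$

The set on the right contains every feasible solution of (P), so a maximizer $x$ exists. Since $C^\varepsilon(u,\pi)>0$, some $x_j$ lies outside $[l_j^\varepsilon,c_j^\varepsilon]$. Hence $\gamma_j(t,x)>\varepsilon$, and by (2) the maximum is less than $G(p,\phi)-\varepsilon=q(p)-\varepsilon$. Finally, $q(p-\alpha u)\le G(p-\alpha u,\phi-\alpha\pi)$. Q.E.D.

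Now let $x$ satisfy weighted $\varepsilon$-CS, and choose a *lever* row $s$ with $d_s\ne0$. As in §3 of [15], we apply Rockafellar's painted index algorithm to the system $w=Ez$, $y=Dz$, with the following painting.

- The index of $w_i$ is white, black or red according as $d_i$ is positive, negative or zero.
- The indexes of $y$ are red.
- The index of $z_j$ is red if $l_j^\varepsilon=c_j^\varepsilon$. Otherwise it is black if $x_j=l_j^\varepsilon$, white if $x_j=c_j^\varepsilon$, and green if $x_j$ lies strictly between them.

The lever row of each Tucker tableau gives an elementary vector $(u,\pi,v)$ of $C^\perp$, which we sign so that $u_sd_s>0$. The algorithm selects the nonbasic index of highest priority that violates compatibility of this row. It then either finds that the column of this index is compatible or pivots in that column. Under Bland's priority rule it ends finitely in one of two ways ([13], Ch. 10; [15], §3).

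*Compatible row.* We have $u_id_i\ge0$ for all $i$. Also $x_j=l_j^\varepsilon$ whenever $v_j>0$, and $x_j=c_j^\varepsilon$ whenever $v_j<0$. It follows that

$$C^\varepsilon(u,\pi)=v^Tx-b^T\pi=u^Td>0.$$

*Compatible column.* We obtain $z$ and $w=Ez$ with $Dz=0$ and $w_sd_s<0$. Every nonzero $w_i$ satisfies $w_id_i<0$. Also $z_j>0$ only if $x_j<c_j^\varepsilon$, and $z_j<0$ only if $x_j>l_j^\varepsilon$.

In the second case, a *rectification* replaces $x$ by $x+\mu z$, with $\mu$ as large as possible subject to (5) and to no deficit reversing its sign. No $|d_i|$ increases, and $|d_s|$ strictly decreases.

We say that the *standard discipline* is used if every run starts from the tableau in which all $z_j$ are nonbasic, and priority goes first to the green indexes and next to the black and white $w_i$ with $i\neq s$.

**Proposition 1** Under the standard discipline, only finitely many rectifications can occur while $t$ and $\varepsilon$ stay fixed, whatever levers are chosen.

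This is Proposition 2 of [15], taken there from [14], applied to the intervals $[l_j^\varepsilon,c_j^\varepsilon]$. Appendix A gives a proof that does not use Assumption B.

## 4. The Relaxation Method with Rounding

The method runs in phases. Each phase begins with a price vector $p$, a tension vector $t$ at $p$, and a number $\Gamma>0$ such that

$$q(p)-q^*\le\Gamma. \tag{6}$$

The initial $p$ is arbitrary. By (4), applied to an optimal $x$, any positive $\Gamma_0\ge\sum_j|a_j-t_j|(c_j-l_j)$ can serve as the initial $\Gamma$.

**Relaxation Phase**

**Step 0** Set $\varepsilon=\Gamma/(2m)$. Choose any $x$ that satisfies weighted $\varepsilon$-CS with $t$, for instance a solution of the subproblem over $H$.

**Step 1** If $Ex=0$, go to Step 4. Otherwise choose any lever and run the painted index algorithm. At any tableau with $C^\varepsilon(u,\pi)>0$ we may go to Step 3, and at a compatible row we must. At a compatible column go to Step 2.

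**Step 2** (Rectification) Rectify $x$ and return to Step 1.

**Step 3** (Line minimization) Replace $p$ by a minimizer of $q$ on the ray $\{p-\alpha u\mid\alpha\ge0\}$. Choose any tension vector $t$ at the new $p$, and any $x$ that satisfies weighted $\varepsilon$-CS with $t$. Return to Step 1.

**Step 4** (Dual rounding) Let $\bar x$ satisfy CS with $t$. While the balanced columns of $A$ have smaller rank than $A$, do the following. Choose any elementary vector $(u,\pi,v)$ of $C^\perp$ such that $v\ne0$ and $v_j=0$ for all balanced $j$. Sign it so that $u^TE\bar x\ge0$ and the set in

$$\alpha=\min\{(t_j-a_j)/v_j\mid v_j(t_j-a_j)>0\} \tag{7}$$

is nonempty. Replace $(p,t)$ by $(p-\alpha u,\ t-\alpha v)$.

**Step 5** (Primal rounding) While the columns $A_j$ with $l_j<x_j<c_j$ are dependent, do the following. Choose $z\neq0$ supported on these columns with $Az=0$ and $a^Tz\le0$. Move $x$ along $z$ until another variable reaches a bound.

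**Step 6** Set $\Gamma\leftarrow a^Tx+q(p)$. If $\Gamma=0$, stop. Otherwise begin a new phase.

A *price change* is an execution of Step 3 or one move in Step 4. These use the two stepsize rules of [15], line minimization and the first breakpoint (7).

**Validity of the rounding steps**

If the balanced columns have smaller rank than $A$, some vector of $C^\perp$ has $v\ne0$ and $v_j=0$ on those columns. This vector is a sum of elementary vectors whose supports lie in its own, and one of them qualifies for Step 4.

As $t$ moves along $-v$, the balanced columns stay balanced. Hence $\bar x$ satisfies CS up to and including the first point where a new column becomes balanced. Along this segment $t$ remains a tension vector, and by (3) the cost $q$ decreases at the constant rate $u^TE\bar x$.

If this rate is positive, a new column must become balanced, because $q$ is bounded below. If it is zero, one of the two signs makes the set in (7) nonempty, because $v\ne0$. The new balanced column has $v_j\ne0$, so it is independent of the old ones.

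Thus Step 4 makes at most $m$ moves and does not increase $q$. Step 5 makes at most $m$ moves, keeps $x$ feasible, and does not increase $a^Tx$.

## 5. Convergence of the Method

### 5.1. Finite Convergence for Real Data

**Proposition 2** Each phase makes fewer than $3m$ price changes. A completed phase ends with a feasible $x$ and reduces $\Gamma$ by a factor of at least two. Under the standard discipline the method terminates finitely, with $x$ optimal for (P) and $q(p)=q^*$.

**Proof:** By Lemma 1, each line minimization lowers $q$ by more than $\varepsilon=\Gamma/(2m)$. By (6) there are fewer than $2m$ of them. Step 4 adds at most $m$ price changes.

On entry to Step 4, $x$ is feasible, and (4) and (5) give $a^Tx+q(p)\le m\varepsilon=\Gamma/2$. Rounding does not increase the left side. Since $a^Tx\ge-q^*$, condition (6) holds for the new $\Gamma$.

Under the standard discipline each phase is finite, by Proposition 1. At the end of a phase, $x$ is an extreme point of the feasible set, and $t$ is determined by its balanced columns. So only finitely many pairs $(t,x)$ can occur there. By (4) the pair determines $\Gamma$, which strictly decreases, so the method stops. It stops with $a^Tx+q(p)=0$, which proves that both vectors are optimal. Q.E.D.

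In particular, for arbitrary real data and $0<\delta<1$, the duality gap falls to $\delta\Gamma_0$ within $3m\lceil\log_2(1/\delta)\rceil$ price changes.

### 5.2. Bounds Independent of Costs, Capacities and Right-Hand Sides

We next show that the gap at the end of a phase can have only a few orders of magnitude. The *scale* of a real number $\xi\neq0$ is $\lfloor\log_2|\xi|\rfloor$. For $\omega\in\mathbb R^L$ and an integer $h\ge1$, let

$$Z(\omega,h)=\{z^T\omega\mid z\in\mathbb Z^L,\ \|z\|_\infty\le h\}.$$

**Lemma 2** (cf. [11]) The nonzero members of $Z(\omega,h)$ have $O(L\log(2Lh))$ different scales, uniformly in $\omega$.

**Proof:** List the scales that occur in increasing order, and take a positive member of $Z(\omega,h)$ from every second one. Let $T$ be the number of members taken. Each exceeds twice the preceding one, so their $2^T$ subset sums are distinct. These sums lie in $Z(\omega,Th)$. Hence $2^T\le(2Th+1)^L$, which gives $T=O(L\log(2Lh))$. Q.E.D.

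We can now prove the main result.

**Proposition 3** Suppose that deleting $k$ rows from $A$ leaves an integer matrix whose square subdeterminants are at most $\Delta$ in absolute value, where $\Delta$ is a positive integer. The $k$ deleted rows and the vectors $a,b,l,c$ may be arbitrary real data satisfying Assumption A. Let $N=\sum_{i=0}^k\binom mi$. Then the number of price changes in every execution of the method is

$$O\big(m^3\log(2m\Delta)\big)\quad\text{if } k=0,\qquad\qquad O\big(m^3N^2\log^2(2mN\Delta)\big)\quad\text{for every } k.$$

The implied constants are absolute. Under the standard discipline, the execution ends with an optimal primal dual pair.

**Proof:** By Proposition 2 it suffices to bound the number of phases. Fix an optimal $x^*$ and a tension vector $t^*$ at an optimal price vector.

Let $\hat A$ consist of a maximal independent set of rows of $A$. Suppose $k'\le k$ of them are among the deleted rows, and call these *special*. Let $\omega^0$ list the $k'\times k'$ minors of the special rows, with $\omega^0=(1)$ if $k'=0$. This list has length at most $N$. Laplace expansion along the special rows shows that every maximal minor of $\hat A$ lies in $Z(\omega^0,\Delta)$.

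Let $\omega^1$ list the following numbers, at most $3mN$ in all:

- the minors of order $k'+1$ of the matrix formed by the special rows and $a^T$;
- the products of the entries of $\omega^0$ with the $2m$ numbers $l_i-x_i^*$ and $c_i-x_i^*$.

Consider the pair $(t,x)$ at the end of a phase.

First, there is a basis $B$ of $\hat A$ that consists of balanced columns. Since $t$ is in the row space of $\hat A$, we have $t_j=a_B^T\hat A_B^{-1}\hat A_j$. For $j\notin B$, the number $(a_j-t_j)\det\hat A_B$ is therefore, up to sign, the minor on the columns $B\cup\{j\}$ of $\hat A$ with the row $a^T$ appended. Laplace expansion along the special rows and $a^T$ gives

$$(a_j-t_j)\det\hat A_B\in Z(\omega^1,\Delta)\qquad\text{for all } j. \tag{8}$$

Second, there is a basis $B'$ such that $x_i\in\{l_i,c_i\}$ for all $i\notin B'$. Let $\xi$ be $l_j$ or $c_j$. For $j\in B'$, Cramer's rule applied to $\hat A(x-x^*)=0$ gives

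$$(x_j-\xi)\det\hat A_{B'}=(x_j^*-\xi)\det\hat A_{B'}+\sum_{i\notin B'}\pm(x_i-x_i^*)\det\hat A_{B'-j+i}.$$

For $j\notin B'$, write $x_j-\xi=(x_j-x_j^*)-(\xi-x_j^*)$. In both cases

$$(x_j-\xi)\det\hat A_{B'}\in Z(\omega^1,\Delta). \tag{9}$$

Two applications of (4) show that the gap computed in Step 6 is

$$\Gamma=\sum_j\gamma_j(t,x^*)+\sum_j\gamma_j(t^*,x).$$

Suppose $\Gamma>0$, and let $\tau$ be the largest of these $2m$ nonnegative terms. Then $\tau\le\Gamma\le2m\tau$. By (8) and (9),

$$\tau=\chi\,|\nu|/|\delta|,\qquad \nu\in Z(\omega^1,\Delta),\quad 0\neq\delta\in Z(\omega^0,\Delta),$$

where $\chi$ is one of the $3m$ fixed numbers $x_j^*-l_j$, $c_j-x_j^*$, $|a_j-t_j^*|$.

Put $\nu'=\lfloor\Gamma/\tau\rfloor\,\nu\in Z(\omega^1,2m\Delta)$. Then

$$\chi|\nu'|/|\delta|\ \le\ \Gamma\ <\ 2\chi|\nu'|/|\delta|.$$

So $\chi$ and the scales of $\nu'$ and $\delta$ confine $\log_2\Gamma$ to an open interval of length 3. Since $\Gamma$ is at least halved in every phase, each such triple occurs in at most three phases. By Lemma 2, the number of phases is

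$$O\big(m\cdot mN\log(2mN\Delta)\cdot N\log(2N\Delta)\big).$$

Multiplying by $3m$ gives the general bound.

If $k=0$, then $1\le|\delta|\le\Delta$. The integer $h=\lfloor\Gamma\Delta/(\chi|\nu|)\rfloor$ then lies between 1 and $2m\Delta$. With $\nu'=h\nu\in Z(\omega^1,2m\Delta^2)$ we get

$$\chi|\nu'|/\Delta\le\Gamma<2\chi|\nu'|/\Delta .$$

Now $\chi$ and the scale of $\nu'$ alone determine $\Gamma$ within a factor of four. By Lemma 2 there are $O(m^2\log(2m\Delta))$ phases. Q.E.D.

The count of price changes uses no information about levers, initial tableaus or pivots. The standard discipline serves only to make each run of rectifications finite.

Alternatively, $x$ may be chosen in Steps 0 and 3 to minimize $\sum_i|d_i|$ subject to weighted $\varepsilon$-CS, which is itself a linear program. No rectification can then occur, and Proposition 3 bounds the total number of executions of Step 1.

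## 6. Network Flow Problems with Side Constraints

Let $E$ be a node-arc incidence matrix. If $D$ has entries $0,\pm1$, as it does for multicommodity flow, Hadamard's inequality gives $\log\Delta=O(m\log m)$. The case $k=0$ of Proposition 3 then yields $O(m^4\log m)$ price changes for any number of side constraints.

For general $D$, take $k=n'$ and $\Delta=1$. The estimates $N\le(em/n')^{n'}$ and $N\le2^m$ give the following.

**Proposition 4** Let $E$ be totally unimodular and let $1\le n'\le m$. For all real $D,a,b,l,c$ satisfying Assumption A, every execution of the method makes

$$O\big(m^5(em/n')^{2n'}\big)$$

price changes. For fixed $n'$ the number is $O(m^{2n'+3}\log^2(2m))$.

One might hope to remove $n'$ from the exponent by selecting directions with more care. This is impossible, even for a method that knows the solution in advance.

Call the move from $p$ to $p-\alpha u$, with $\alpha>0$, an *elementary step* if

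- $u\neq0$ is the first block of an elementary vector $(u,\pi,v)$ of $C^\perp$, and
- the function $\alpha'\mapsto q(p-\alpha'u)$ is nonincreasing on $[0,\alpha]$ and has a breakpoint at $\alpha$.

**Proposition 5** For all integers $r\ge1$ and $R\ge2$, there is an instance of (P) with

$$n=2,\qquad n'=4(r+1),\qquad m=2r(R+1)+9,$$

and a price vector $p^0$, with the following properties.

(a) Assumptions A and B hold. Each column of $E$ is zero or a signed unit vector, so $E$ is totally unimodular.

(b) Every sequence of elementary steps from $p^0$ to a minimizer of $q$ has length at least $R^r\ge(m/n')^{n'/4-1}$.

(c) Starting from $p^0$, every price change made by the method of §4, or by any of the variants in [15], is an elementary step.

The proof is in Appendix B. There the prices are confined to a polygon with $4R^r$ edges that has a short description in terms of the side multipliers. A short description usually contributes additional elementary directions, and these can skip many edges. We prevent this by describing alternate edges with two separate groups of multipliers.

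## 7. Conclusion and Extensions

Weighting the tolerance and rounding once per phase make the relaxation method exact for all feasible real data, with no nondegeneracy assumption and no rule for the lever. For totally unimodular $E$, the worst-case number of price changes grows like a power of $m/n'$ with exponent proportional to $n'$. Every execution of the method meets the upper bound, and no sequence of elementary steps beats the lower bound.

The proofs also allow finitely many unrestricted dual descents, such as coordinate descents, to be inserted after each line minimization. They only lower $q$, so the bounds on the other price changes still hold.

Two questions remain open. The coefficient of $n'$ in the exponent lies between $1/4$ and $2$, and we have not determined it. We also give no polynomial bound on the pivots or rectifications made under the standard discipline.

## Appendix A

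We prove Proposition 1. Suppose that infinitely many rectifications occur with $t$ and $\varepsilon$ fixed. The $|d_i|$ are nonincreasing, so from some time on no further deficit becomes zero. We consider only later iterations.

Suppose an iteration selects only green indexes and indexes of $w$. All $z_j$ are nonbasic initially, so the final $z$ is supported on green indexes. The rectification then moves a green variable to an end of its interval and leaves every non-green variable unchanged. The number of green indexes decreases. Hence there must be infinitely many iterations of the other kind, in which a black or white $z_j$ is selected at some tableau.

At such a tableau, no index of higher priority violates compatibility. The lever row therefore has $v_j=0$ for all green $j$, and $u_id_i\ge0$ for all $i$. Consequently

$$\sum_i|u_i|\,|d_i|=u^Td=v^Tx-b^T\pi. \tag{A.1}$$

The right side involves only variables at the ends of their intervals. For a given row $(u,\pi,v)$ it thus takes finitely many values.

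There are finitely many tableaus, so one row recurs infinitely often. For that row, the left side of (A.1) never increases. It strictly decreases in each iteration in which the row occurs, because $u_s\ne0$. This is a contradiction. Q.E.D.

## Appendix B

We prove Proposition 5. The construction draws on three known ideas: polygons with long monotone circuit walks [4], the description of a polygon by repeated folding [2], and the analysis of a linear program as a parameter tends to infinity [1].

### B.1. The instance

Write $p=(X,Y)$ and $J=R^r$, and let $\lambda$ be a large parameter. There are two *blocks*, $\beta=0$ and $\beta=1$. In block $\beta$ define

$$f_k(Y)=\frac{\lambda^{3k+\beta}\,Y+\lambda^{3-3k-\beta}}{1+\lambda^3},\qquad k=0,\dots,J.$$

For $h=0,\dots,r$ let $S_h=R^{r-h}$. Let $\bar e_h(Y)$ and $\bar o_h(Y)$ be the minima of $f_k(Y)$ over the even and the odd multiples $k$ of $S_h$, respectively.

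As a function of $k$, the number $f_k(Y)$ is convex if $Y>0$ and decreasing if $Y\le0$. The two minima are therefore attained at adjacent multiples of $S_h$. In particular,

$$N_\beta(Y):=\bar e_r(Y)+\bar o_r(Y)=\min_{0\le k<J}\big(\lambda^{3k+\beta}Y+\lambda^{-3k-\beta}\big). \tag{B.1}$$

Put $[z]=\lambda^{3z}-\lambda^{-3z}$. For $h\ge1$ and $0\le i\le R$, define a linear form with nonnegative coefficients by

$$L_{h,i}(e,o)=\frac{[(R-i)S_h]\,e+[iS_h]\,o}{[S_{h-1}]}.$$

Let $k_e$ and $k_o$ be adjacent even and odd multiples of $S_{h-1}$, and let $k$ lie between them at distance $iS_h$ from $k_e$. Then $f_k=L_{h,i}(f_{k_e},f_{k_o})$, as one checks on the sequences $\lambda^{3k}$ and $\lambda^{-3k}$. Together with the adjacency of the minimizers, this gives

$$\bar e_h=\min_{i\text{ even}}L_{h,i}(\bar e_{h-1},\bar o_{h-1}),\qquad \bar o_h=\min_{i\text{ odd}}L_{h,i}(\bar e_{h-1},\bar o_{h-1}). \tag{B.2}$$

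The vector $\phi$ consists of variables $e_h,o_h$ for $h=0,\dots,r$, one set for each block. In each block consider the inequalities

$$e_0\le f_0(Y),\qquad o_0\le f_J(Y),\qquad \begin{cases}e_h\le L_{h,i}(e_{h-1},o_{h-1})& i\text{ even},\\ o_h\le L_{h,i}(e_{h-1},o_{h-1})& i\text{ odd},\end{cases} \tag{B.3}$$

$$\pm X\le e_r+o_r. \tag{B.4}$$

Write each inequality as $t_j\le a_j$, with $t_j$ linear in $(p,\phi)$. Scale it so that the coefficient of $X$ or $Y$, if there is one, is $\pm1$. This defines a column of $A$ and its cost. Set $l_j=0$, and set $c_j=M'$ for (B.3) and $c_j=M$ for (B.4). Add one last column with $t_j=Y$, $a_j=2$, $l_j=1$ and $c_j=2$.

The dimensions and the form of $E$ are now as stated, and $D$ has full row rank. If $V$ denotes the total violation of the scaled inequalities (B.3), then

$$G(p,\phi)=\max\{Y-2,\ 2Y-4\}-b^T\phi+M\sum_{\beta,\pm}(\pm X-e_r-o_r)^++M'V .$$

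We take $b\in(0,\delta)^{n'}$. The constants $\delta$, $M$ and $M'$ depend on $\lambda$ and are chosen in that order.

Let $\bar\phi(Y)$ list the values $\bar e_h(Y)$ and $\bar o_h(Y)$. By (B.2) and induction on $h$, each component of any $\phi$ exceeds the corresponding component of $\bar\phi(Y)$ by at most a constant times $V$. The two middle terms of $G$ are Lipschitz in $\phi$, and their sum is strictly decreasing in each component. So for large $M'$, the vector $\bar\phi(Y)$ is the unique minimizer of $G(p,\cdot)$ for every $p$. Hence

$$q(X,Y)=\psi(Y)+M\sum_{\beta,\pm}\big(\pm X-N_\beta(Y)\big)^+,\qquad \psi(Y)=\max\{Y-2,\ 2Y-4\}-b^T\bar\phi(Y).$$

Choose $\delta$ so small that all slopes of $\psi$ lie in $[1/2,2]$. On the polygon

$$Q=\{(X,Y)\mid |X|\le\min(N_0(Y),N_1(Y))\}$$

we have $q=\psi(Y)$. There are finitely many elementary directions and finitely many edges. We can therefore choose $M\ge2$ so large that $q$ strictly increases along any elementary direction at the point where it leaves $Q$.

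Since $N_0(Y)\le Y+1$, the function $q$ is bounded below, so Assumption A holds. Assumption B fails only if $b$ lies on one of finitely many hyperplanes, and we choose $b$ off them. This proves (a).

Let $j_0<j_1<\dots<j_{2J-1}$ be the exponents $3k+\beta$ in (B.1), that is, $0,1,3,4,6,7,\dots$. Put

$$U_i=\lambda^{-j_{i-1}-j_i}\quad(1\le i\le 2J-1),\qquad K_i=\lambda^{-j_{i-1}-j_{i+1}}\quad(1\le i\le 2J-2).$$

Then $U_{i+1}<K_i<U_i$. In the band $U_{i+1}\le Y\le U_i$, the polygon $Q$ is given by

$$|X|\le\sigma Y+\theta,\qquad \sigma=\lambda^{j_i},\quad\theta=\lambda^{-j_i}.$$

The components of $\bar\phi$ are concave. They can break only where $f_{k-S_h}=f_{k+S_h}$ for some $k$, that is, at $Y=\lambda^{3-6k-2\beta}$. These heights are the $K_i$, and each is a breakpoint of $N_0$ or $N_1$. Thus the $K_i$ are exactly the breakpoints of $\psi$ below 2.

We start at the vertex $p^0=(1+1/\lambda,\ U_1)$ of $Q$. By the choice of $M$, every elementary step stays in $Q$ and does not increase $Y$. It ends either where its ray leaves $Q$ or where the ray crosses a height $K_i$.

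We can now verify (c). A line minimization along a descent direction ends where the ray leaves $Q$. A step of type (7) ends where a new column becomes balanced. For a column of (B.4), this happens only where the ray leaves $Q$. For a column of (B.3), the slack is nonnegative for all $Y$ and affine between the heights $K_i$, so it can fall to zero only at such a height. The last column is never balanced. This proves (c).

### B.2. The elementary directions

Let $(u,\pi,v)$ be elementary with $u\ne0$. The vectors of $C^\perp$ that vanish wherever it does form a line.

Each equation $v_j=0$ or $\pi_k=0$ belongs to a single block, except for the equation of the last column, which reads $u_2=0$. The two blocks share no multipliers. After its multipliers are eliminated, each block restricts $u$ to a subspace of $\mathbb R^2$. These two subspaces, together with any equations $u_1=0$ or $u_2=0$, intersect in the line spanned by $u$. Hence either $u$ is a coordinate direction, or one block alone determines it.

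In the variables $X$, $\lambda^\beta Y$, $e_h$ and $o_h$, the homogeneous equations of block $\beta$ can be written with coefficients that are rational functions of $\lambda^3$. By Cramer's rule, an elementary direction with $u_2\ne0$ therefore satisfies

$$\rho:=u_1/u_2=\lambda^\beta F(\lambda^3),\qquad\beta\in\{0,1\}, \tag{B.5}$$

where $F$ belongs to a finite set of rational functions that depends only on $r$ and $R$. We include $0$ in this set and close it under change of sign.

### B.3. Progress of one step

Suppose that for arbitrarily large $\lambda$, some sequence of fewer than $J$ elementary steps leads from $p^0$ to a minimizer. Let $\lambda\to\infty$ along a subsequence on which the number of steps is constant and each step either is horizontal or has a fixed pair $(\beta,F)$. The symbols $O$, $o$, $\Omega$ and $\Theta$ refer to this limit. We pass to further subsequences when needed.

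Fix a band $i$. Since $j_{i+1}=j_{i-1}+3$ and consecutive exponents differ by 1 or 2,

$$K_i/U_i\in\{\lambda^{-1},\lambda^{-2}\},\qquad U_{i+1}=o(K_i),\qquad \sigma K_i/\theta=\lambda^{\pm1},$$
$$\theta=o(\sigma U_i),\qquad \sigma U_i\lambda^{-3}=o(\theta). \tag{B.6}$$

By (B.5), a nonzero $\rho$ has order $\lambda^j$ with $j\equiv\beta\pmod 3$. This has two consequences:

$$\rho/\sigma\to\infty\ \Longrightarrow\ \rho=\Omega(\lambda^{j_{i+1}}), \tag{B.7}$$

$$\rho/\sigma\to1\ \Longrightarrow\ \rho=\sigma\ \text{ or }\ |\rho-\sigma|=\Theta(\sigma\lambda^{-3z})\text{ for an integer } z\ge1. \tag{B.8}$$

For a point in band $i$, let $\eta=\sigma Y+\theta-|X|$ be its horizontal distance from the boundary. We say that the point is *at level $i$* if one of the following holds.

(I) $Y\le U_i$, $Y=\Theta(U_i)$, and $\eta=0$.

(II) $Y\le K_i$, $Y=\Theta(K_i)$, and either $\eta=0$ or $\eta=\Theta(\sigma U_i\lambda^{-3z})$ for an integer $z\ge1$.

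In both cases (B.6) gives $\eta=o(\theta)$ and $\eta=o(\sigma Y)$.

**Lemma B** If $1\le i\le2J-3$, an elementary step from a point at level $i$ ends at level $i$ or $i+1$.

**Proof:** By symmetry we may assume $X>0$. A horizontal step ends on the boundary at the same height, hence at level $i$.

For any other step, consider lowering the height by $h$ within the band. The horizontal distances to the right and left edges become

$$\eta+(\rho-\sigma)h\qquad\text{and}\qquad 2(\sigma Y+\theta)-\eta-(\rho+\sigma)h. \tag{B.9}$$

*Case 1: $\rho<\sigma$ and $\eta/(\sigma-\rho)=o(Y)$.* The ray leaves $Q$ through the right edge at height $Y(1-o(1))$ and crosses no breakpoint before that. The step ends at level $i$.

*Case 2: $\rho>\sigma$ and $(\rho-\sigma)Y=\Omega(\theta)$.* By (B.6) and (B.8), the limit of $\rho/\sigma$ exceeds 1. The second expression in (B.9) vanishes at

$$h=\frac{2(\sigma Y+\theta)-\eta}{\rho+\sigma}.$$

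If $\rho/\sigma\to\infty$, then (B.7) gives $h=o(Y)+O(U_{i+1})=o(Y)$.

If $\rho/\sigma$ has a finite limit $\zeta>1$, then $\sigma Y=\Omega(\theta)$. By (B.6) this forces $\theta=o(\sigma Y)$, so $h/Y\to2/(1+\zeta)<1$.

Either way, the ray leaves $Q$ through the left edge at a height $\Theta(Y)$ and crosses no breakpoint before that. The step ends at level $i$.

*Case 3: neither of the above.* We first show that

$$0\le\eta+(\rho-\sigma)h=o(\theta)\qquad\text{for } 0\le h\le Y. \tag{B.10}$$

If $\rho\ge\sigma$, this follows from the failure of Case 2.

If $\rho<\sigma$, the failure of Case 1 implies $\eta>0$, so the point is of type (II). Since $\eta=o(\sigma Y)$, it also implies $\rho/\sigma\to1$. By (B.8), $\eta/(\sigma-\rho)$ has the order of $U_i$ times an integer power of $\lambda^3$. But $Y$ has order $U_i\lambda^{-1}$ or $U_i\lambda^{-2}$, so the two orders differ. As Case 1 fails, $Y=o(\eta/(\sigma-\rho))$, and (B.10) follows.

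By (B.10), the ray stays in $Q$ down to height $U_{i+1}$. Between that height and 0, its first coordinate is $\theta(1+o(1))$. It therefore leaves $Q$ through the edge

$$X=\lambda^{j_{i+1}}Y+\lambda^{-j_{i+1}}$$

at height $U_{i+1}(1-o(1))$. This exit point is at level $i+1$, of type (I).

The only possible earlier stop is at height $K_i$, and it requires a starting point of type (I). Then $\eta=0$, and (B.10) and (B.6) give $\rho/\sigma\to1$. The distance from the boundary at the stop is $(\rho-\sigma)(Y-K_i)$. By (B.8) it is zero or $\Theta(\sigma U_i\lambda^{-3z})$. The stop is thus at level $i$, of type (II). Q.E.D.

The point $p^0$ is at level 1. By Lemma B, after fewer than $J$ steps the price vector is at a level $i\le J\le2J-2$. It lies in $Q$ and has $Y>0$, so

$$q(X,Y)=\psi(Y)>\psi(0)=q(0,0).$$

It is not a minimizer, contrary to our supposition. Hence at least $J=R^r$ steps are needed for all sufficiently large $\lambda$. Since $m\le Rn'$, this proves (b). Q.E.D.
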